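# Exact Memory Bounds for Sequential Classification of Misinformation on Uniform Attachment Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Toma and Huleihel classify a spreading message by running the multiple sequential probability ratio test (MSPRT) on edge types that form a Markov chain along the cascade. At error level $a$ they obtain the asymptotic delay $\log(1/a)/D$, where $D$ is a conditional Kullback–Leibler divergence. Their test must look up the type of an earlier edge at every step. We determine how much of this storage is necessary when the cascade grows by uniform attachment, and the kernels are positive and differ in every row.

For any number of classes and generic kernels, the MSPRT delay can be matched to first order with $\sigma\log(1/a)$ nats of memory if and only if $\sigma\ge H/D$, where $H$ is the stationary entropy of a type. Thus no rule with this delay saves more memory, to first order, than entropy coding of the types does. For two classes, two types and an i.i.d. genuine class, we find the entire tradeoff. The optimal delay on fake content is $(\tau+o(1))\log(1/a)$, where $\int_0^\tau\Psi(\sigma/t)\,dt=1$ and $\Psi$ is the Ahlswede–Csiszár exponent. Finally, for any number of classes and types, we identify the limit of the optimal delay constant as $\sigma\to0$.

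## 1 Introduction

A platform that audits a message wants to label it before many users have seen it. Toma and Huleihel [1] treat this task as a sequential test among $M$ classes. Each repost is an edge of a growing tree, and each edge carries a type from a finite set. The class determines the Markov kernel by which an edge draws its type from the type of the edge above it. They apply the MSPRT [2] and give its asymptotic delay in [1, Theorem 3].

On a path, this test needs only the latest type and a few counters. On a branching cascade, any earlier edge may be extended next, so the test keeps a table with one entry per repost. One might hope to replace this table by a sketch, a sample, or the state of a recurrent network, without slowing detection. In this paper we determine how far such a replacement can go, and what it costs to go further.

**Related work.** Markovian sequential detection of misinformation was studied in [3, 4] before the multiclass treatment in [1]. Delay lower bounds for a single Markov chain, without a memory constraint, appear in [5]. Our cascade is the broadcast process on a random recursive tree [6].

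Testing with finite memory goes back to Hellman and Cover [7]. Streaming lower bounds for detecting hidden correlations or hidden vertex labels, such as [9, 10], concern orders of magnitude. The bounds in [11] restrict the size of the messages passed along a known tree. Exact tradeoffs are scarce: the survey [8] reports no nontrivial problem whose sample–memory curve at a fixed error level is completely known. Our curve is exact in a different sense, namely to first order as the error level vanishes.

The closest results come from two-terminal testing. The function $\Psi$ is the exponent of Ahlswede and Csiszár [12], who proved it optimal for testing against independence; see [14] for recent work. In that setting binning can reach the unconstrained exponent at rates below the entropy [13], so an entropy threshold is not automatic. Our algorithm uses successive refinement [15], which was applied to testing in [16]. For two types we use the envelope method of [17]. Successive refinability of the binary information bottleneck was shown in [18].

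**Main contributions.** All results are for uniform attachment and for positive kernels that differ in every row.

- Theorem 1 gives the exact memory needed to match the MSPRT. It covers all such kernels when $M=2$, and generic ones for every $M$.
- Theorem 2 bounds the delay from below at every memory size when a competing class is i.i.d. The bound is attained for two classes and two types.
- Theorem 3 identifies the small-memory limit of the delay. If another class has the same stationary distribution, the delay constant is exponential in $1/\sigma$.

The main difficulty is the lower bound against a competing class that is itself Markovian. A false decision is then a rare event, and conditioning on it changes what the memory says about past types. We handle this by constructing a third process. It gives the memory exactly the distribution it has under the true class, but it is closer in divergence to the competing class.

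**Notation.** Logarithms are natural, and $[M]=\{0,\dots,M-1\}$. We write $H$, $I$ and $d_{\mathrm{KL}}$ for entropy, mutual information and Kullback–Leibler divergence, and $x_i^n=(x_i,\dots,x_n)$. The point mass at $z$ is $e_z$. For a distribution $w$ and a kernel $\alpha$, we let $w\alpha(z')=\sum_z w(z)\alpha(z'|z)$. The letter $C$ denotes positive constants that depend only on the model and may change between occurrences.

## 2 Problem Definition

### 2.1 Information flow model

We use the edge-based representation of [1]. There are $M\ge2$ classes and a set $\mathcal Z$ of $K\ge 2$ types. Class $k$ has a known initial distribution $\eta_k$ and a known kernel $\alpha_k$. Edges are numbered in order of arrival.

Under $\mathbb P_k$, the first observation is $Y_1=Z_1\sim\eta_k$. For $n\ge1$ the next observation is $Y_{n+1}=(V_{n+1},Z_{n+1})$, where

$$\mathbb P_k\big(V_{n+1}=v,\ Z_{n+1}=z\mid Y_1^n\big)=\frac{\alpha_k(z|Z_v)}{n},\qquad 1\le v\le n.$$

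Thus each new edge extends a uniformly chosen earlier edge. The auditor is told which edge was extended, but must remember anything it wants to know about that edge's type.

We assume the following throughout. Its second part is the separation assumption of [1].

**Assumption 1.** All entries of $\eta_k$ and $\alpha_k$ are positive, and $\alpha_k(\cdot|z)\ne\alpha_j(\cdot|z)$ for all $z$ and all $j\neq k$.

We denote the stationary distribution of $\alpha_k$ by $\mu_k$.

### 2.2 Problem statement

**Rules with limited memory.** A rule with memory $m$ has at most $e^m$ states, a fixed initial state $S_0$, and updates

$$S_n=\varphi_n(S_{n-1},Y_n,\omega).$$

The maps $\varphi_n$ are arbitrary, and $\omega$ is an independent random seed. The clock and the seed cost no memory. There is one absorbing state for each class. We denote the absorption time by $T$ and the declared class by $\delta$. The rule has *level* $a$ if $\mathbb P_j(T<\infty,\delta=k)\le a$ for all $j\ne k$. We always write $L=\log(1/a)$.

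**Optimal delay.** Fix $k$ and $\sigma>0$. Call $\tau$ *achievable* if there is a sequence of rules, with levels $a\to0$, such that

$$\limsup \frac mL\le\sigma,\qquad \limsup\frac{\mathbb E_k[T]}{L}\le\tau.$$

Let $\tau_k(\sigma)$ be the infimum of the achievable values. When finite, it is itself achievable, by a diagonal argument.

## 3 Main Results

For $j\ne k$ and a distribution $w$ on $\mathcal Z$, define

$$F_{kj}(w)=d_{\mathrm{KL}}(w\alpha_k\,\|\,w\alpha_j),\qquad D_{kj}=\sum_z\mu_k(z)F_{kj}(e_z),\qquad J_{kj}=F_{kj}(\mu_k).$$

Put $D_k=\min_{j\neq k}D_{kj}$ and $J_k=\min_{j\ne k}J_{kj}$. The delay constant in [1, Theorem 3] is $1/D_k$.

Let $Z\sim\mu_k$. A *description* is a finite-valued random variable $U$ jointly distributed with $Z$. Define

$$\psi_{kj}(U)=\mathbb E\big[F_{kj}(P_{Z|U})\big],\qquad \Psi_{kj}(R)=\sup\{\psi_{kj}(U): I(Z;U)\le R\}.$$

Here $\psi_{kj}(U)$ is the evidence supplied by one repost when only the description $U$ of the earlier type is available.

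### 3.1 The memory threshold

Let $\chi_{kj}(z)=\big(\alpha_k(z'|z)/\alpha_j(z'|z)\big)_{z'\in\mathcal Z}$ be the vector of likelihood ratios out of type $z$.

**Theorem 1 (Sharp threshold).** *Fix $k$, and let $j$ satisfy $D_{kj}=D_k$. Assume that $\chi_{ki}$ is a function of $\chi_{kj}$ for every $i\ne k$. Let $H^\star=H(\chi_{kj}(Z))$. Then, for $\sigma>0$,*

$$\tau_k(\sigma)=\frac1{D_k}\quad\text{if }\ \sigma\ge\frac{H^\star}{D_k},\qquad\qquad \tau_k(\sigma)>\frac1{D_k}\quad\text{if }\ \sigma<\frac{H^\star}{D_k}.$$

The assumption on $\chi$ is vacuous when $M=2$. It also holds whenever $\chi_{kj}$ is injective, which is the case outside a Lebesgue-null set of kernels. In that case $H^\star=H(\mu_k)$. Hence the table of the MSPRT can generically be reduced from $\log K$ to $H(\mu_k)$ nats per repost, and any further linear saving slows detection by a constant factor.

### 3.2 The memory–delay curve

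**Theorem 2 (Exact tradeoff).** *Fix $j\ne k$ and $\sigma>0$. Let $\tau^\star(\sigma)$ be the unique solution of*

$$\int_0^{\tau^\star}\Psi_{kj}(\sigma/t)\,dt=1. \tag{1}$$

*(a) If class $j$ is i.i.d., meaning that the rows of $\alpha_j$ are equal, then $\tau_k(\sigma)\ge\tau^\star(\sigma)$.*

*(b) If $K=2$ and $F_{ki}\ge F_{kj}$ for every $i\ne k$, then $\tau_k(\sigma)\le\tau^\star(\sigma)$.*

*In particular, $\tau_k(\sigma)=\tau^\star(\sigma)$ for every $\sigma>0$ when $M=K=2$ and class $j$ is i.i.d.*

At time $tL$ the memory holds $\sigma/t$ nats per earlier edge. Equation (1) says that the best evidence obtainable at these decreasing rates must add up to $L$. The edge classifier of [1] has $M(M-1)$ types, so $K=2$ is its alphabet size for two classes.

**Example.** Let genuine content, class $0$, have independent fair binary types. Let fake content, class $1$, flip the earlier type with probability $p\in(0,1)\setminus\{1/2\}$. Write $h_2$ for binary entropy, with inverse valued in $[0,1/2]$, and $p*x=p(1-x)+x(1-p)$. Mrs. Gerber's lemma [21] evaluates $\Psi_{10}$, and $\tau_1(\sigma)$ solves

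$$\int_0^{\tau}\Big[\log2-h_2\Big(p*h_2^{-1}\big((\log 2-\sigma/t)_+\big)\Big)\Big]dt=1.$$

The same curve holds if we add a third class whose flip probability lies on the other side of $1/2$, since then $F_{12}\ge F_{10}$.

### 3.3 Small memory

Note that $J_k=0$ exactly when another class has stationary distribution $\mu_k$.

**Theorem 3 (Small-memory limit).** *Fix $k$.*

*(a) If $J_k>0$, then $1/J_k-C\sigma\log(1/\sigma)\le\tau_k(\sigma)\le 1/J_k$ for all small $\sigma$.*

*(b) If $J_k=0$, then $e^{1/(C\sigma)}\le\tau_k(\sigma)\le e^{C/\sigma}$ for all small $\sigma$.*

*(c) If $M=2$ and every row of the other kernel equals $\mu_k$, then*

$$\lim_{\sigma\to0}\sigma\log\tau_k(\sigma)=\frac1{s^\star},\qquad s^\star=\sup_{U:\,I(U;Z)>0}\frac{I(U;Z')}{I(U;Z)},$$

*where $Z'$ has law $\alpha_k(\cdot|Z)$ given $(U,Z)$.*

The number $s^\star$ is the strong data-processing constant [22]. In the example it equals $(1-2p)^2$.

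Theorem 3 applies to every rule with $o(L)$ memory. This includes the naive MSPRT and Quickstop baselines of [1], and any recurrent rule, when run with a fixed number of $O(\log L)$-bit registers. Such a rule, if it has level $a$, cannot beat the constant $1/J_k$. If $J_k=0$, it cannot have delay $O(L)$ at all.

### 3.4 A rule that forgets gradually

All our upper bounds come from one construction. It stores each block of types in several layers, and discards the finest layer as the cascade grows. We say that $U'$ is *degraded* from $U$ if the two descriptions can be coupled so that $Z\to U\to U'$ is a Markov chain.

**Theorem 4 (Achievability).** *Fix $k$ and $\sigma>0$. Let $(U_t)_{t>0}$ be descriptions with $I(Z;U_t)\le\sigma/t$, such that $U_{t'}$ is degraded from $U_t$ whenever $t'>t$. Suppose that*

$$\int_0^\tau\psi_{kj}(U_t)\,dt>1\qquad\text{for every }j\ne k.$$

*Then, for every small $a$, there is a deterministic rule with level $a$, memory at most $\sigma L$, and $\mathbb E_k[T]\le(\tau+o(1))L$. It always stops within $O(L)$ steps.*

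A useful choice starts from a fixed description $U$. Let $U_t$ equal $U$ with probability $\theta_t=\min\{1,\sigma/(tI(Z;U))\}$, independently of $(Z,U)$, and an erasure symbol otherwise. If $I(Z;U)=0$, take $\theta_t=1$. This family meets the rate and degradation conditions, and

$$\psi_{kj}(U_t)=\theta_t\,\psi_{kj}(U)+(1-\theta_t)J_{kj}. \tag{2}$$

## 4 Proofs

The proof of Theorem 4 comes last and does not use Theorems 1–3. In Sections 4.1–4.4 we fix $j\ne k$ and write $\mathbb P=\mathbb P_k$, $\alpha=\alpha_k$, $\beta=\alpha_j$ and $\mu=\mu_k$. We drop the indices $kj$ from $F,D,J,\psi,\Psi,\chi$, and put $\phi(w)=d_{\mathrm{KL}}(w\|\mu)$.

For a deterministic rule, let $\Gamma_N$ be the divergence of the law of $S_N$ under $\mathbb P$ from its law under $\mathbb P_j$. A randomized rule is deterministic given its seed. If it has level $a$, data processing applied to $(S_N,\omega)$ gives

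$$\mathbb E_\omega[\Gamma_N]\ge L\cdot\mathbb P(T\le N,\delta=k)-\log2. \tag{3}$$

Our lower bounds follow from upper bounds on $\Gamma_N$ that are uniform over deterministic rules.

### 4.1 Auxiliary results

Let $\hat\mu_n$ be the empirical distribution of $Z_1^n$. Let $\Lambda_n$ be the log-likelihood ratio of $Y_1^n$ between $\mathbb P$ and $\mathbb P_j$, and let $\Delta_n=d_{\mathrm{KL}}(\mathbb P_{Z_1^n}\|\mu^{\otimes n})$.

**Lemma 1.** *Under $\mathbb P$, we have $\hat\mu_n\to\mu$ and $\Lambda_n/n\to D$, almost surely and in $L^1$. Moreover, $\Delta_n=o(n)$.*

*Proof.* Given the past, $Z_{i+1}$ has law $\hat\mu_i\alpha$. The strong law for bounded martingale differences gives, almost surely,

$$\hat\mu_n-\mu=\frac1n\sum_{i<n}(\hat\mu_i-\mu)\alpha+o(1).$$

A positive kernel contracts $\ell_1$ distances between distributions by a factor less than one. Hence $\limsup\|\hat\mu_n-\mu\|_1=0$.

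The increments of $\Lambda_n$ are bounded, with conditional means $\sum_z\hat\mu_i(z)F(e_z)\to D$. The same strong law gives $\Lambda_n/n\to D$, and both limits hold in $L^1$ by boundedness. Finally, $\Delta_n=\phi(\eta_k)+\sum_{i<n}\mathbb E\,\phi(\hat\mu_i\alpha)=o(n)$. ∎

**Lemma 2.** *Let $Z_1^n$ have its law under $\mathbb P$, and let $W$ be any finite-valued variable jointly distributed with it. Let $p_v$ be the conditional law of $Z_v$ given $W$. Then*

$$\sum_{v\le n}\mathbb E\,\phi(p_v)\le I(W;Z_1^n)+\Delta_n. \tag{4}$$

*If $W$ takes at most $e^m$ values and $A$ is an event determined by $W$, then*

$$\sum_{v\le n}\mathbb E[\mathbf 1_A\,\phi(p_v)]\le m\Pr(A)+\Delta_n+\log2. \tag{5}$$

*Proof.* Divergence from a product measure is superadditive, so $\sum_v\phi(p_v)\le d_{\mathrm{KL}}(P_{Z_1^n|W}\|\mu^{\otimes n})$. The mean of the right side is $I(W;Z_1^n)+\Delta_n$, which gives (4).

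Conditionally on $A$, the same identity bounds this mean by $m+d_{\mathrm{KL}}(P_{Z_1^n|A}\|\mu^{\otimes n})$. With $\mathbf 1_A$ in place of $W$, it also gives $\Pr(A)\,d_{\mathrm{KL}}(P_{Z_1^n|A}\|\mu^{\otimes n})\le\log2+\Delta_n$. Together these prove (5). ∎

**Lemma 3.** *The supremum defining $\Psi$ is attained, and $\Psi$ is concave, nondecreasing and continuous. We have $\Psi(R)\le D$, with equality exactly when $R\ge H(\chi(Z))$. Furthermore, if random distributions $w_n$ satisfy $\mathbb Ew_n\to\mu$ and $\limsup\mathbb E\phi(w_n)\le R$, then $\limsup\mathbb EF(w_n)\le\Psi(R)$.*

*Proof.* As $w$ ranges over random distributions, the triples $(\mathbb Ew,\mathbb E\phi(w),\mathbb EF(w))$ form the convex hull of a compact subset of a Euclidean space. This hull is compact, and each of its points comes from a finitely supported $w$. Such a $w$ with mean $\mu$ is the posterior $P_{Z|U}$ of a description with $I(Z;U)=\mathbb E\phi(w)$.

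This proves attainment, concavity, upper semicontinuity and the last assertion. Monotonicity is clear, and continuity follows.

By the log-sum inequality, $F(w)\le\sum_zw(z)F(e_z)$, with equality exactly when $\chi$ is constant on the support of $w$. Thus $\psi(U)\le D$, with equality exactly when $U$ determines $\chi(Z)$. The least value of $I(Z;U)$ among such descriptions is $H(\chi(Z))$. ∎

The next lemma normalizes a random vector without changing its mean. It resembles the rounding step for optimal transport in [20].

**Lemma 4.** *Let $h$ be a random vector with entries in $[0,B]$, whose mean is a probability vector. Let $\zeta=\sum_yh(y)$. There is a probability vector $\tilde h$, which is a function of $h$, such that*

$$\mathbb E\tilde h=\mathbb Eh,\qquad |\tilde h(y)-h(y)|\le B|\zeta-1|,\qquad \frac{h(y)}{\max\{1,\zeta\}}\le\tilde h(y)\le2B.$$

*Proof.* If $\zeta=1$ almost surely, take $\tilde h=h$. Otherwise $\mathbb E(\zeta-1)_+=\mathbb E(1-\zeta)_+>0$, since $\mathbb E\zeta=1$. Set

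$$\nu=\frac{\mathbb E\big[h\,(\zeta-1)_+/\max\{1,\zeta\}\big]}{\mathbb E(\zeta-1)_+},\qquad \tilde h=\frac h{\max\{1,\zeta\}}+(1-\zeta)_+\,\nu.$$

Then $\nu$ is a probability vector with entries at most $B$. The second term of $\tilde h$ restores, in expectation, what the first term removes from $h$. The other claims follow by considering $\zeta\ge1$ and $\zeta<1$ separately. ∎

### 4.2 Proof of Theorem 1

The key step is that a rule with too little memory loses evidence during its last observations.

**Lemma 5.** *For every $0\le R<H(\chi(Z))$ there is $\gamma>0$ such that, for all large $N$, every deterministic rule with memory $m\le RN$ satisfies $\Gamma_N\le(D-\gamma)N$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$, and put $b=\lfloor\varepsilon N\rfloor$, $t=N-b$ and $\lambda=\varepsilon^{-1/2}$. The constants $C$ below do not depend on $\varepsilon$.

**Step 1: enlarging the state.** We add information to $S_t$ until a little more can barely change the posteriors of individual types. This is a variant of the wringing technique [19].

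Consider all finite-valued $W$, jointly distributed with $(S_t,Z_1^t)$ under $\mathbb P$, that determine $S_t$. Choose one for which

$$\sum_{v\le t}I(Z_v;W)-\lambda I(Z_1^t;W)$$

is within $1$ of its supremum. Comparing it with the candidate $S_t$ gives

$$I(Z_1^t;W)\le m+\sqrt\varepsilon\,(t\log K+1). \tag{6}$$

Let $X$ be any finite-valued variable jointly distributed with $(W,Z_1^t)$. Comparing $W$ with the candidate $(W,X)$ gives

$$\sum_{v\le t}I(Z_v;X\mid W)\le\lambda I(Z_1^t;X\mid W)+1. \tag{7}$$

Extend both $\mathbb P$ and $\mathbb P_j$ by drawing $W$ from $(S_t,Z_1^t)$ through the chosen channel, using independent randomness. Let $w_v$ be the conditional law of $Z_v$ given $W$ under $\mathbb P$.

For a uniform index $v\le t$, the mean of $w_v$ is $\mathbb E\hat\mu_t\to\mu$. By (4) and (6), the mean of $\phi(w_v)$ is at most $R+C\sqrt\varepsilon+o(1)$. Lemma 3 therefore gives, uniformly over rules,

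$$\frac1t\sum_{v\le t}\mathbb EF(w_v)\le\Psi(R+C\sqrt\varepsilon)+o(1). \tag{8}$$

**Step 2: an imitating process.** Write $X_n=Y_{t+1}^n$. We construct a law $\mathbb Q$ that agrees with $\mathbb P$ on $(W,Y_1^t)$, and also on $(W,X_n)$ for every $t\le n\le N$.

Suppose that $\mathbb Q$ has been defined up to time $n$. For $v\le n$, let $p_v$ and $q_v$ be the conditional laws of $Z_v$ given $(W,X_n)$, under $\mathbb P$ and $\mathbb Q$ respectively. Define

$$g(v,z)=\frac{\beta(z|Z_v)}n,\qquad h(v,z)=g(v,z)\,\frac{p_v\alpha(z)}{q_v\beta(z)}.$$

Here $g$ is the law of $Y_{n+1}$ given the past under $\mathbb P_j$. Also,

$$\mathbb E_{\mathbb Q}[h(v,z)\mid W,X_n]=\frac{p_v\alpha(z)}n=\mathbb P\big(Y_{n+1}=(v,z)\mid W,X_n\big).$$

Apply Lemma 4 under $\mathbb Q$, conditionally on $(W,X_n)$, with $B=C/n$. Draw $Y_{n+1}$ from the resulting $\tilde h$. Then $(W,X_{n+1})$ has the same law under $\mathbb Q$ and $\mathbb P$.

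**Step 3: the posteriors stay close.** Under either law and for $i\ge t$, the variable $Y_{i+1}$ takes $iK$ values, each with conditional probability at most $C/i$ given $(W,Y_1^i)$. Hence

$$I(Z_1^t;X_n\mid W)\le H(X_n)-H(X_n\mid W,Y_1^t)\le Cb.$$

Adjoining a binary variable $\Xi$ to $X_n$ adds at most $\log2$. By (7), Pinsker's inequality and Cauchy–Schwarz, the following holds under either law for large $N$:

$$\frac1t\sum_{v\le t}\mathbb E\big\|P_{Z_v|W,X_n,\Xi}-w_v\big\|_1\le C\varepsilon^{1/4}. \tag{9}$$

With $\Xi$ constant, this controls both $p_v-w_v$ and $q_v-w_v$. The expectation of $\|p_v-w_v\|_1$ is the same under both laws, since it is a function of $(W,X_n)$.

We also need the total mass $\zeta$ of $h$ to be close to one. Let

$$f_v(x)=\sum_z\beta(z|x)\frac{p_v\alpha(z)}{q_v\beta(z)}.$$

This function is bounded by $C$, is determined by $(W,X_n)$, and satisfies $\langle f_v,q_v\rangle=1$. Since $q_v=e_{Z_v}$ for $v>t$,

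$$\zeta-1=\frac1n\sum_{v\le t}\langle f_v,\,e_{Z_v}-q_v\rangle.$$

Take $\Xi\in\{-1,1\}$ to be the sign of $\zeta-1$, and let $q_v'$ be the conditional law of $Z_v$ given $(W,X_n,\Xi)$ under $\mathbb Q$. Two applications of (9) give

$$\mathbb E_{\mathbb Q}|\zeta-1|=\frac1n\sum_{v\le t}\mathbb E_{\mathbb Q}\big[\Xi\,\langle f_v,q_v'-q_v\rangle\big]\le C\varepsilon^{1/4}. \tag{10}$$

**Step 4: the divergence of the imitation.** The ratios $h/g$ and $\tilde h/g$ lie in $[1/C,C]$ and differ by at most $C|\zeta-1|$. As $x\log x$ is Lipschitz on that interval,

$$d_{\mathrm{KL}}(\tilde h\|g)\le\sum_{v,z}h(v,z)\log\frac{p_v\alpha(z)}{q_v\beta(z)}+C|\zeta-1|.$$

Given $(W,X_n)$, the sum has $\mathbb Q$-expectation $\frac1n\sum_{v\le n}d_{\mathrm{KL}}(p_v\alpha\|q_v\beta)$. Each summand is a bounded Lipschitz function of $(p_v,q_v)$, and the indices $v>t$ contribute at most $C\varepsilon$. By (8)–(10),

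$$\mathbb E_{\mathbb Q}\,d_{\mathrm{KL}}(\tilde h\|g)\le\Psi(R+C\sqrt\varepsilon)+C\varepsilon^{1/4}+o(1).$$

The state $S_N$ is a function of $(W,X_N)$, so it has the same law under $\mathbb Q$ and $\mathbb P$. Data processing, the chain rule and Lemma 1 yield

$$\Gamma_N\le d_{\mathrm{KL}}(\mathbb Q\|\mathbb P_j)\le tD+b\big[\Psi(R+C\sqrt\varepsilon)+C\varepsilon^{1/4}\big]+o(N),$$

where the divergence is between laws of $(W,Y_1^N)$. By Lemma 3, $\Psi(R)<D$, and so the bracket is less than $D$ for small $\varepsilon$. ∎

We now prove the theorem, in which $D=D_k$. For any $n$ and $\gamma>0$, a change of measure gives

$$\mathbb P(T\le n)\le Ma+ae^{n(D+\gamma)}+\mathbb P\big(\Lambda_n>n(D+\gamma)\big).$$

By Lemma 1, it follows that $\mathbb P(T\le(1-\varepsilon)L/D)\to0$ for every $\varepsilon>0$. Hence $\tau_k(\sigma)\ge1/D$ for every $\sigma$.

Suppose that $\sigma<H^\star/D$ and that $1/D$ is achievable. Along the corresponding rules, $\limsup\mathbb E[DT/L]\le1$. Together with the preceding bound, this forces $DT/L\to1$ in probability. We can therefore choose $N\sim L/D$ with $\mathbb P(T\le N,\delta=k)\to1$. Then (3) gives $\mathbb E_\omega\Gamma_N\ge(D-o(1))N$. This contradicts Lemma 5, because $\limsup m/N\le\sigma D<H^\star$.

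Finally, let $\sigma\ge H^\star/D$ and take $U=\chi_{kj}(Z)$. It determines every $\chi_{ki}(Z)$, so $\psi_{ki}(U)=D_{ki}\ge D$ for all $i\neq k$. In (2) we have $\theta_t=1$ for $t\le1/D$, and $\theta_t>0$ for all $t$. By Theorem 4, every $\tau>1/D$ is achievable. ∎

### 4.3 Proof of Theorem 2

Concavity gives $\Psi(R)\ge D\min\{1,R/H(\mu)\}$. The integral in (1) is thus continuous, strictly increasing and unbounded in its upper limit, and $\tau^\star$ is well defined.

We first show how a bound on the evidence per step gives a bound on the expected delay.

**Lemma 6.** *Let $G\ge0$ be bounded, continuous and nondecreasing on $[0,\infty)$. Suppose that, uniformly over $m$ and over deterministic rules with memory $m$,*

$$\Gamma_N\le\sum_{n=1}^{N-1}\mathbb P(T>n)\,G(m/n)+o(N). \tag{11}$$

*Then every achievable $\tau$ satisfies $\int_0^\tau G(\sigma/t)\,dt\ge1$.*

*Proof.* Average (11) over the seed. The function $u\mapsto G(m/u)$ is nonincreasing, so its integral is concave. Jensen's inequality gives

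$$\sum_{n\ge1}\mathbb P(T>n)G(m/n)\le\mathbb E\int_0^TG(m/u)\,du\le\int_0^{\mathbb ET}G(m/u)\,du.$$

Take $N=\lceil\rho L\rceil$ with $\rho$ fixed, and use $\mathbb P(T\le N,\delta=k)\ge1-Ma-\mathbb ET/N$ in (3). Dividing by $L$ and passing to the limit gives $1-\tau/\rho\le\int_0^\tau G(\sigma/t)\,dt$. Now let $\rho\to\infty$. ∎

**Part (a).** Under $\mathbb P_j$, the observation $Y_{n+1}$ is independent of the past. Let $p_v$ be the conditional law of $Z_v$ given $S_n$ under $\mathbb P$. The state changes only on $\{T>n\}$, so the chain rule and data processing give

$$\Gamma_{n+1}-\Gamma_n\le\mathbb E\Big[\mathbf 1_{\{T>n\}}\frac1n\sum_{v\le n}F(p_v)\Big].$$

We claim that the right side is at most $\mathbb P(T>n)\Psi(m/n)+o(1)$, uniformly as $n\to\infty$.

Suppose instead that it exceeds $\mathbb P(T>n)\Psi(m/n)$ by a fixed amount along some sequence of rules and times $n\to\infty$. Since $F$ is bounded, $\mathbb P(T>n)$ then stays bounded away from zero. Pass to a subsequence on which $\min\{m/n,\max\phi\}$ converges to some $R$.

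Let $w_n$ be distributed as $p_v$, for a uniform $v\le n$, conditionally on $T>n$. Lemma 1 gives $\mathbb Ew_n=\mathbb E[\hat\mu_n\mid T>n]\to\mu$, and (5) gives $\limsup\mathbb E\phi(w_n)\le R$. By Lemma 3,

$$\limsup\mathbb EF(w_n)\le\Psi(R)\le\liminf\Psi(m/n),$$

a contradiction. Since $\Gamma_1\le C$, the claim proves (11) with $G=\Psi$. Lemma 6 gives part (a).

**Part (b).** We need optimal descriptions at different rates to be compatible. The next lemma extends the binary refinability result of [18] to our function $F$.

**Lemma 7.** *If $K=2$, one can choose an optimizer for $\Psi(R)$ at each $R>0$ so that those at lower rates are degraded from those at higher rates.*

*Proof.* Identify distributions with points of $[0,1]$, and a description with the law of its posterior. By the Blackwell–Sherman–Stein theorem [23], one description is degraded from another exactly when its posterior law is smaller in convex order.

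We use the following criterion. Suppose that two laws have the same mean, the first is supported in $[y_1,y_2]$, and the second avoids $(y_1,y_2)$. Then the first is smaller in convex order. Indeed, a convex function minus its chord through $y_1,y_2$ is nonpositive inside the interval and nonnegative outside it. The case $y_1=y_2$ is Jensen's inequality.

If $\chi$ is constant, a constant description is optimal at every rate. Otherwise $\chi$ is injective, and Lemma 3 shows that $\Psi$ is strictly increasing on $[0,H(\mu)]$. For $R\ge H(\mu)$, take $U=Z$.

For $0<R<H(\mu)$, let $\lambda$ be the right derivative of $\Psi$ at $R$. It is nonincreasing in $R$. An optimizer has $\mathbb E\phi=R$, and by concavity it maximizes $\mathbb E[F-\lambda\phi]$ among laws with mean $\mu$. Fix an affine function $A_\lambda$ that supports the concave envelope of $F-\lambda\phi$ at $\mu$. The maximizers are exactly the laws with mean $\mu$ supported on the closed set

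$$\mathcal C_\lambda=\{w:F(w)-\lambda\phi(w)=A_\lambda(w)\}.$$

Among these laws, let $\pi_\lambda^-$ be the one supported on the nearest points of $\mathcal C_\lambda$ on either side of $\mu$, or on $\mu$ itself if $\mu\in\mathcal C_\lambda$. Let $\pi^+_\lambda$ be the one supported on the smallest and largest points of $\mathcal C_\lambda$. By the criterion, every maximizer lies between $\pi_\lambda^-$ and $\pi_\lambda^+$ in convex order. Some mixture of these two therefore has $\mathbb E\phi=R$, and we choose it as our optimizer. For equal values of $\lambda$, the chosen mixtures increase with $R$ in convex order.

For $\lambda'>\lambda$, the function $(\lambda'-\lambda)\phi+A_{\lambda'}-A_\lambda$ is strictly convex. It is nonnegative on $\mathcal C_\lambda$ and nonpositive on $\mathcal C_{\lambda'}$. Hence $\mathcal C_\lambda$ avoids the open interval $(\min\mathcal C_{\lambda'},\max\mathcal C_{\lambda'})$, and the criterion applies again. ∎

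Let $U_t$ be the optimizer from Lemma 7 at rate $\sigma/t$. Then $\psi_{ki}(U_t)\ge\Psi_{kj}(\sigma/t)$ for every $i\ne k$. By Theorem 4, every $\tau>\tau^\star(\sigma)$ is achievable. ∎

### 4.4 Proof of Theorem 3

**Lemma 8.** *For any $j\ne k$, inequality (11) holds with $G(R)=J+C\min\{1,R\}$.*

*Proof.* We construct another imitating process. It keeps the law of the types and changes only the attachments.

Let $\bar S_n=(S_n,\hat\mu_n)$, which takes at most $e^m(n+1)^K$ values. We define $\mathbb Q$ so that each of $Z_1^n$ and $\bar S_n$ has the same law as under $\mathbb P$. Their joint law may differ. Start with $Z_1\sim\eta_k$.

At time $n$, let $p_v$ and $q_v$ be the conditional laws of $Z_v$ given $\bar S_n$, under $\mathbb P$ and $\mathbb Q$ respectively. First draw $Z_{n+1}$ from $\hat\mu_n\alpha$. Given $Z_{n+1}=z$, define

$$g(v)=\frac{\beta(z|Z_v)}{n\,\hat\mu_n\beta(z)},\qquad r(v)=\frac{p_v\alpha(z)}{n\,\hat\mu_n\alpha(z)},\qquad h(v)=r(v)\frac{\beta(z|Z_v)}{q_v\beta(z)}.$$

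Here $g$ is the law of $V_{n+1}$ given $(Y_1^n,Z_{n+1})$ under $\mathbb P_j$. Since $\frac1n\sum_vp_v=\hat\mu_n$, the vector $r$ is the law of $V_{n+1}$ given $(\bar S_n,Z_{n+1})$ under $\mathbb P$.

Under $\mathbb Q$, the type $Z_{n+1}$ is independent of $Y_1^n$ given $\bar S_n$. Therefore $\mathbb E_{\mathbb Q}[h\mid\bar S_n,Z_{n+1}]=r$. Apply Lemma 4 conditionally on $(\bar S_n,Z_{n+1})$, with $B=C/n$, and draw $V_{n+1}$ from $\tilde h$. Each of $Z_1^{n+1}$ and $(\bar S_n,Y_{n+1})$ now has its law under $\mathbb P$, which completes the induction.

Given $Y_1^n$, the divergence of this step from the step under $\mathbb P_j$ is $F(\hat\mu_n)$ plus the mean of $d_{\mathrm{KL}}(\tilde h\|g)$ over $z$. To bound the latter, put

$$\epsilon_v=\|p_v-\mu\|_1+\|q_v-\mu\|_1+\|\hat\mu_n-\mu\|_1.$$

Positivity gives $|h(v)-g(v)|\le C\epsilon_v/n$, and hence $|\zeta-1|\le\frac Cn\sum_v\epsilon_v$. Since $g(v)\ge1/(Cn)$,

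$$d_{\mathrm{KL}}(\tilde h\|g)\le\sum_v\frac{(\tilde h(v)-g(v))^2}{g(v)}\le\frac Cn\sum_v\epsilon_v^2.$$

Now use Pinsker's inequality and (5), with $W=\bar S_n$ and $A=\{T>n\}$. For $q_v$ we apply (5) under $\mathbb Q$. For $p_v$ we apply it under $\mathbb P$, which suffices because $p_v$ and $A$ are determined by $\bar S_n$. Together with Lemma 1 and $\epsilon_v\le6$, this gives, uniformly over rules,

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\{T>n\}}\big(F(\hat\mu_n)+d_{\mathrm{KL}}(\tilde h\|g)\big)\Big]\le\mathbb P(T>n)\big[J+C\min\{1,m/n\}\big]+o(1).$$

The state $S_N$ has the same law under $\mathbb Q$ and $\mathbb P$, and is a function of the stopped sequence $Y_1^{\min\{T,N\}}$. The chain rule for this sequence and data processing prove (11). ∎

We will use the identity $\int_0^\tau\min\{1,x/t\}\,dt=x\log(e\tau/x)$, valid for $0<x\le\tau$.

**Parts (a) and (b).** Choose $j$ with $J_{kj}=J_k$. By Lemmas 6 and 8, every achievable $\tau$ is bounded below by a positive constant independent of $\sigma$. For small $\sigma$ it therefore satisfies

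$$1\le J_k\tau+C\sigma\log(e\tau/\sigma). \tag{12}$$

In the other direction, take $U=Z$ in (2). For every $i\ne k$,

$$\psi_{ki}(U_t)\ge\max\Big\{J_k,\ D_k\min\Big\{1,\frac{\sigma}{tH(\mu)}\Big\}\Big\}.$$

Theorem 4 then gives $\tau_k(\sigma)\le1/J_k$ if $J_k>0$, and $\tau_k(\sigma)\le e^{C/\sigma}$ for small $\sigma$ in either case. Combining these bounds with (12) proves (a) and (b).

**Part (c).** Here $J=0$ and $\psi(U)=I(U;Z')$, so $\Psi(R)\le\min\{D,s^\star R\}$. For small $\sigma$, Theorem 2(a) gives

$$1\le s^\star\sigma\log\frac{eD\,\tau_k(\sigma)}{s^\star\sigma}.$$

Hence $\liminf\sigma\log\tau_k(\sigma)\ge1/s^\star$. Conversely, apply (2) and Theorem 4 to any $U$ with $I(U;Z')>0$. This gives $\limsup\sigma\log\tau_k(\sigma)\le I(U;Z)/I(U;Z')$. Taking the infimum over $U$ completes the proof. ∎

### 4.5 Proof of Theorem 4

**Layers.** Each $F_{kj}$ is convex, so $t\mapsto\psi_{kj}(U_t)$ is bounded and nonincreasing. Put $t_i=i\tau/r$, and let $U^{(i)}=U_{t_{i+1}}$ for $1\le i\le r$. Choose $r$ so large that

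$$\frac\tau r\sum_{i=1}^r\psi_{kj}(U^{(i)})>1\qquad\text{for all }j\ne k. \tag{13}$$

With $\gamma=\sigma/(3(r+1))$, we have $t_iI(Z;U^{(i)})\le\sigma-3\gamma$. Couple the descriptions as a Markov chain $Z\to U^{(1)}\to\dots\to U^{(r)}$. Then $I(Z;U^{(i)},\dots,U^{(r)})=I(Z;U^{(i)})$.

We use the standard covering result behind successive refinement [15, 24]. For every $\varepsilon>0$, there are a block length $\ell$ and maps $f_1,\dots,f_r$ on $\mathcal Z^\ell$, where $f_i$ outputs a word of length $\ell$ over the alphabet of $U^{(i)}$, such that for every $i$:

1. The tuple $(f_i,\dots,f_r)$ takes at most $\exp\{\ell(I(Z;U^{(i)},\dots,U^{(r)})+\varepsilon)\}$ values.
2. For $X\sim\mu_k^{\otimes\ell}$, the expected joint empirical distribution of $(X,f_i(X))$ is within $\varepsilon$, in $\ell_1$ distance, of the law of $(Z,U^{(i)})$.

We take $\varepsilon\le\gamma/\tau$, and smaller if needed below.

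**The main test.** Let $N=\lfloor\tau L\rfloor$, and split the types into consecutive blocks of length $\ell$. At a time $n\in(t_{i-1}L,t_iL]$, the rule stores:

- the tuple $(f_i,\dots,f_r)$ of every completed block;
- the types in the incomplete block;
- for each layer, the joint counts of types and code letters over completed blocks;
- one score for each $j\ne k$.

These data can be updated online. On entering the next time interval, the rule discards $f_i$.

Label each edge by its letter in $f_i$, or by a special symbol if its block is incomplete. Let $\hat p_n(u)$ be the fraction of edges with label $u$, and let $\hat w_{n,u}$ be the empirical distribution of their types. The state determines all labels and these distributions.

When $Y_{n+1}$ arrives, the rule reads the label $u$ of $V_{n+1}$. The increment of score $j$ is

$$\log\frac{\hat w_{n,u}\alpha_k(Z_{n+1})}{\hat w_{n,u}\alpha_j(Z_{n+1})}.$$

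Let $\Sigma_j$ be the sum of these increments over $1\le n<N$. The rule rounds each increment down to a multiple of $1/N$, so its stored score lies in $[\Sigma_j-1,\Sigma_j]$. It declares class $k$ at time $N$ if every stored score is at least $\log(2/a)$. The memory used is at most $(\sigma-2\gamma)L+O(\log L)$.

**Error of the main test.** Under $\mathbb P_j$ and given the whole past, the observed pair of label and type has law $\hat p_n(u)\,\hat w_{n,u}\alpha_j(z)$. Hence $\mathbb E_j[e^{\Sigma_j}]=1$. By Markov's inequality, the main test declares $k$ with probability at most $a/2$.

**Success under class $k$.** The increments are bounded. Under $\mathbb P_k$ their conditional means are $\sum_u\hat p_n(u)F_{kj}(\hat w_{n,u})$, which is a continuous function of the joint empirical distribution of labels and types.

The empirical distribution of blocks converges in probability to $\mu_k^{\otimes\ell}$. To see this, let $E_n$ be the event of any fixed deviation. It has probability $e^{-\Omega(n)}$ under $\mu_k^{\otimes n}$, while Lemma 1 and data processing give

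$$\mathbb P_k(E_n)\log\frac1{\mu_k^{\otimes n}(E_n)}\le\Delta_n+\log2=o(n).$$

By property 2, choosing $\varepsilon$ small therefore makes the conditional means in the $i$th interval as close to $\psi_{kj}(U^{(i)})$ in $L^1$ as we wish, for large $n$. The martingale part of $\Sigma_j$ has variance $O(L)$. By (13), the main test declares $k$ with probability tending to one.

**The backup test.** In parallel, store the first $b=\lfloor\gamma L/\log K\rfloor$ types. Count the pairs $(Z_{V_n},Z_n)$ over times $n>b$ with $V_n\le b$. If the main test does not stop, continue until $N_0=\lceil\rho L\rceil$, where $\rho>\tau$ is a large constant. Then declare a class $i$ that maximizes $\prod\alpha_i(Z_n|Z_{V_n})$ over the counted pairs.

Its error is bounded by the Hellinger argument of [1, 2]. By Assumption 1,

$$s=\max_{z,\ i\ne j}\ \sum_{z'}\sqrt{\alpha_i(z'|z)\alpha_j(z'|z)}<1.$$

For $i\ne j$, Markov's inequality and successive conditioning show that the backup selects $i$ under $\mathbb P_j$ with probability at most

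$$\prod_{n=b}^{N_0-1}\Big(1-\frac{(1-s)b}n\Big)\le\Big(\frac b{N_0}\Big)^{(1-s)b}.$$

This is at most $a/2$ when $\rho$ is large enough.

The combined rule has level $a$ and stops by time $N_0$. Its memory is at most $(\sigma-\gamma)L+O(\log L)\le\sigma L$ for small $a$. Finally, $\mathbb E_k[T]\le N+o(1)N_0=(\tau+o(1))L$. ∎

## 5 Conclusion

On uniform attachment cascades, and under Assumption 1, the delay constant of [1] cannot be lowered. For generic kernels, attaining it requires memory equal to the stationary entropy of a type for every repost. Below this threshold we determined the exact delay against an i.i.d. class when $M=K=2$, and the small-memory limit for all $M$ and $K$.

The full curve remains open when the competing class is Markovian or when there are more than two types. Our results also do not cover other attachment mechanisms, or platforms that supply the earlier edge's type with each repost.
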